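# Utility Gating Is a Ratchet: How a Memoryless Gate Consolidates Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility-based Perturbed Gradient Descent (UPGD) is designed to prevent forgetting by slowing the updates of useful weights. Yet its gate never falls below 0.26, and it succeeds on million-step streams with a utility trace that remembers about ten steps. We ask where such a learner can keep a long-term memory. We show that the signed gate turns a conservation law of gradient flow into a monotone quantity, so that the scale of the features accumulates past utility. Our results concern inputs drawn from prototypes with disjoint supports, when fan-in exceeds fan-out. With one hidden layer, the small-step dynamics rewrites the representation only $O(\log t)$ times by time $t$, for every width, initialization and label sequence. At any depth, the bound for the first layer is $O(\sqrt t)$. SGD and unsigned gating can rewrite it $\Omega(t)$ times. Consolidation also accelerates adaptation: over $K$ sign flips of the target, the cumulative loss grows as $\sqrt K$, against $K$ for SGD. The one-hidden-layer results hold for the discrete algorithm over horizons of order $\alpha^{-2}$, where $\alpha$ is the step size. Finally, a solvable depth-$L$ model gives the rate $K^{1/L}$ and shows that weight counts decide which layers are protected.

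## 1 Challenges in Explaining Utility Gating

A streaming learner should keep useful features while adapting quickly to new labels. Elsayed and Mahmood (2024) introduced UPGD for this purpose. It multiplies each weight's update by a gate that decreases with the weight's utility. On label-permuted problems, its accuracy keeps improving over hundreds of tasks. Their ablation attributes this improvement to the gate rather than to perturbation or weight decay.

The natural explanation is that useful weights are held in place, but this is hard to reconcile with the numbers. The most useful weight has gate $1-\operatorname{sigmoid}(1)\approx0.27$, while a weight of zero utility has gate $0.5$. The utility trace does not supply a long memory either. On Label-permuted EMNIST and mini-ImageNet, the best decay rate is $0.9$, whereas a single task lasts 2500 steps.

*How can a gate that never closes, and remembers almost nothing, provide protection that improves from task to task?*

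We answer this question for a gate with no trace at all. The first-order utility of a weight is positive exactly when the gradient pushes it away from zero. The gate therefore makes weights grow slowly and shrink quickly. This asymmetry is stronger where utility is concentrated on fewer weights, which is often the outgoing side of a unit. Each cycle of unlearning and relearning then leaves the feature larger and its readout smaller. A larger feature is harder to overwrite, and it makes its readout learn faster.

In this paper, we identify a monotone quantity behind this ratchet and derive guarantees on forgetting and adaptation from it. We know of no earlier such guarantees for UPGD.

## 2 Related Works

**Utility Gating.** Elsayed and Mahmood (2024) analyze UPGD on stationary problems. Their analysis factors the expectation of the product of gate and gradient, and our mechanism comes from the dependence between these two factors. They also state a conservation of utility at each unit, related to the law of Tanaka et al. (2020). We use its first-order form. Zenke et al. (2017) accumulate importance along the trajectory in extra variables. We show that the gate produces an accumulator inside the weights.

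**Conservation Laws and Imbalance.** Gradient flow conserves the difference between a homogeneous unit's squared incoming and outgoing norms (Du et al. 2018). This imbalance controls feature learning and reversal learning (Kunin et al. 2024, Dominé et al. 2024). Weight decay, finite steps and gradient noise break the law (Kunin et al. 2021, Ziyin et al. 2023). The effect studied here is of first order in the step size, needs no noise, and drives the unit away from balance. That a growing norm acts as a decaying step size is known for normalized networks (Arora et al. 2019).

**Asymmetric Updates and Task Switching.** Wu et al. (2024) split the update of an analog device into a gradient step and a shrinkage term, and show that the latter causes a persistent error. We use the same kind of splitting. Closest to our conclusion, Sandbrink et al. (2024) found that linear networks with a fast, regularized second layer protect their first layer and switch tasks increasingly quickly. They explain this through a reduced model and symmetric solutions. Here the separation of time scales develops without regularization, and the forgetting bounds hold for arbitrary labels and initial weights.

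## 3 Method

Consider a fully connected network without biases, with $L\ge2$ layers, weights $\theta$ and linear output $f$. The hidden activation $\sigma$ is the identity or ReLU, with ReLU slope zero at the origin. A sample consists of an input and a differentiable convex loss $\ell(f)\ge0$ with $\ell(0)\le\ell_0$. This covers cross-entropy, and squared error with bounded targets. We write $e=-\nabla\ell(f)$, and $g$ for the gradient with respect to $\theta$.

### 3.1 The Gated Update

We study weight-wise UPGD with instantaneous first-order utility, without perturbation or weight decay:

$$\theta\leftarrow\theta+\alpha X,\qquad X_i=-\rho_i g_i,\qquad \rho_i=\frac1{1+\exp(U_i/\eta)},\qquad U_i=-g_i\theta_i .$$

The normalizer $\eta$ is specified below. Write $\partial\Phi=\langle\nabla\Phi,X\rangle$ for the first-order change of a function $\Phi(\theta)$, and define

$$\psi(z)=\tfrac12\tanh\frac{z}{2\eta},\qquad D(z)=z\,\psi(z)\ge0 .$$

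If all utilities vanish, we set $\rho_i=\frac12$ and $\psi=D=0$. Since $\rho_i=\frac12-\psi(U_i)$,

$$\partial\,\theta_i^2=U_i-2D(U_i).\tag{1}$$

Consider a hidden unit with incoming weights $w$ and outgoing weights $v$. By homogeneity, its incoming and outgoing utilities have the same sum $u$, and the utilities in each layer sum to $\langle f,e\rangle$. Let $D_{\rm in}$ and $D_{\rm out}$ be the sums of $D(U_i)$ on the two sides of the unit. On any data,

$$\partial\big(\|w\|^2-\|v\|^2\big)=2(D_{\rm out}-D_{\rm in}),\qquad \partial\|\theta\|^2=L\langle f,e\rangle-2\sum_iD(U_i).\tag{2}$$

Suppose that one outgoing weight carries $u\neq0$ and that $m>1$ incoming weights carry $u/m$ each. Then $D_{\rm out}>D_{\rm in}$ for either sign of $u$, and the imbalance grows. In general, incoming utilities can cancel and the imbalance can fall, so a correction is needed.

### 3.2 A Monotone Quantity

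We model a label-permuted problem by fixed inputs with arbitrary labels. Each input is one of finitely many unit vectors $q_p$, called *prototypes*, which have disjoint supports. The order of the inputs and the losses may be chosen by an adversary who sees the weights.

The *effective fan-in* is $m=\min_p\|q_p\|_4^{-4}$. The prototypes are *flat* if each has exactly $m$ nonzero entries, all of equal magnitude. Let $n$ be the fan-out of a first-layer unit. We treat two cases.

- **(A)** $\eta=\max_i|U_i|$ and $m\ge1.1\,n$. Set $\gamma=\kappa n/m<1$, where $\kappa=1/(2\tanh\frac12)<1.083$.
- **(B)** $\eta=\max_iU_i$, $n=1$, and the prototypes are flat with $m\ge2$. Set $\gamma=1/(m-1)$.

Case (B) uses the signed maximum of the original algorithm. When that maximum is not positive, the original gate is undefined or reversed, and we allow any $\eta>0$ instead. In both cases every gate lies in $[0.26,1]$.

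For a first-layer unit, let $w_\perp$ be the component of $w$ orthogonal to all prototypes, and define

$$Q=\sum_p\sigma(\langle w,q_p\rangle)^2-\|v\|^2-\gamma\|w_\perp\|^2 .$$

Gradient flow conserves $Q$. We write $Q_j$ for its value at unit $j$ and put $U^{\rm top}=\max(0,\max_iU_i)$.

**Theorem 1 (ratchet).** *In cases (A) and (B), $\partial Q\ge0$ for every first-layer unit, all weights and every sample. In case (A),*

$$(1-\gamma)(\gamma D_{\rm in}+D_{\rm out})\le\partial Q\le(3+\gamma)(\gamma D_{\rm in}+D_{\rm out}).$$

*If $L=2$, then in both cases $\sum_j\partial Q_j\ge c_\gamma U^{\rm top}$, where $c_\gamma>0$ depends only on $\gamma$.*

To first order, no later label can undo an increase of $Q$. All proofs are in the appendices.

### 3.3 Forgetting and Plasticity Metrics

Let $h_{jp}=\sigma(\langle w_j,q_p\rangle)$ be the first-layer representation, and let $S=\sum_{j,p}h_{jp}^2$. We measure forgetting by the *turnover*

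$$\mathcal F_t=\sum_{s<t}\frac{\sum_{j,p}\big|h_{jp}^2(s+1)-h_{jp}^2(s)\big|}{1+S_s},$$

which counts how many times the representation has been rewritten, relative to its current size.

Turnover controls the drift of the normalized representation. While $S\ge1$, one step moves the probability vector $(h_{jp}^2/S)$ by at most four times the turnover increment in $\ell_1$. For ReLU units, the inequality $(\sqrt a-\sqrt b)^2\le|a-b|$ then gives

$$\big\|h(t)/\sqrt{S_t}-h(s)/\sqrt{S_s}\big\|_F^2\le4(\mathcal F_t-\mathcal F_s).$$

We measure plasticity by the cumulative online loss under repeated changes of the target.

Below, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. They may depend on the architecture, the prototypes, $\theta_0$ and $\ell_0$. They do not depend on $\alpha$, time or the stream.

## 4 Results

### 4.1 Utility Gating Against Catastrophic Forgetting

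Define the accumulated utility and the discretization error by

$$E_t=\alpha\sum_{s<t}U_s^{\rm top},\qquad \varepsilon_t=\alpha^2\sum_{s<t}\|e_s\|^2 .$$

**Theorem 2 (logarithmic turnover).** *Let $L=2$, in case (A) or (B), with any width and initial weights. There is a constant $\varepsilon_*>0$ such that, for every step size and stream, as long as $\varepsilon_t\le\varepsilon_*$,*

$$1+S_t\asymp1+E_t,\qquad E_t\le C(1+\alpha t),\qquad \mathcal F_t\le C\log(2+E_t).$$

*In particular, $\mathcal F_t\le C\log(2+\alpha t)$. In case (A), the same holds for perturbed inputs $q_{p_s}+\zeta_s$ with $\|\zeta_s\|\le1$, after adding $\alpha\sum_{s<t}\|\zeta_s\|\|e_s\|$ to $\varepsilon_t$.*

The first relation answers our question. Up to constants, **the squared size of the representation is the undiscounted sum of all past top utilities.** For cross-entropy, $\|e\|^2\le2$, so the theorem covers $\varepsilon_*/(2\alpha^2)$ steps on unperturbed inputs.

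The horizon disappears for the small-step dynamics. A *gated flow* is a locally absolutely continuous solution of $\dot\theta=\mathbb E_tX$, where $\mathbb E_t$ averages over an arbitrary time-dependent sample distribution. Gates are computed for each sample before averaging. To permit sliding along kinks, a sample may also specify ReLU slopes in $[0,1]$ at the origin. Turnover is the corresponding integral.

**Theorem 3 (all times and depths).** *For $L=2$, every gated flow in case (A) or (B) satisfies $\mathcal F(t)\le C\log(2+t)$. For any $L$, every gated flow in case (A) satisfies $\mathcal F(t)\le C\sqrt{1+t}$.*

Both the sign of the utility and the excess of fan-in over fan-out matter.

**Proposition 1 (ablation).** *Take one hidden unit and one flat prototype. For each learner below, there are initial weights such that, for all small $\alpha$, some stream of logistic losses gives $\mathcal F_t\ge c\,\alpha t$ for all $t$:*

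1. *SGD, for any $m,n$.*
2. *The gated update with $|U_i|$ in place of $U_i$, for any $m,n$.*
3. *The signed gated update with $m=n$.*

After order $\alpha^{-2}$ steps, these learners have turnover $\Omega(1/\alpha)$, against $O(\log(1/\alpha))$ in Theorem 2. The fan-in threshold is sharp in case (B), and sharp up to the factor $1.1$ in case (A).

### 4.2 Utility Gating Against Loss of Plasticity and Forgetting

A learner could achieve low turnover by ceasing to learn. The gate instead speeds up adaptation. We show this on a version of the sign-flipping problem of Elsayed and Mahmood (2024). There is one prototype, a scalar output and the loss $\frac12(y-f)^2$. The target in task $k$ is $y=(-1)^{k-1}$. Each task lasts at least $T/\alpha$ steps, or time $T$ for a flow. Constants may now depend on $T>0$.

**Theorem 4 (accelerating adaptation).** *Let $L=2$, in case (A) or (B), and suppose that $Q_j(\theta_0)>0$ for at least one unit. After $K$ tasks, where $2\le K\le c/\alpha^2$,*

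$$\sum_t e_t^2\asymp\frac{\sqrt K}{\alpha},\qquad S\asymp\sqrt K,\qquad \tfrac12\log K-C\le\mathcal F\le C\log K .$$

*From any initial weights, SGD with step size $\alpha\le c$ has $\sum_te_t^2\ge cK/\alpha$ for all $K\ge2$.*

Thus the logarithm in Theorem 2 is attained. By the end of the horizon, the average loss per task has fallen from order $1/\alpha$ to order one, although $\alpha$ never changes. Under standard independent Gaussian initialization, each unit has $Q_j>0$ with probability bounded below, so the hypothesis fails with probability exponentially small in the width.

### 4.3 Which Layers Are Protected

Finally, consider the same problem for a deep linear network with widths $d_0,\dots,d_L=1$, input $\mathbf 1/\sqrt{d_0}$ and $\eta=\max_i|U_i|$. Layer $l$ has $n_l=d_{l-1}d_l$ weights. We follow the symmetric gated flow in which they all equal $r_l/\sqrt{n_l}$. Suppose that a unique layer, denoted by $*$, has the fewest weights, and put

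$$\tau_l=\tanh\frac{n_*}{2n_l},\qquad \Gamma=\prod_{l\ne*}(\tau_*-\tau_l),\qquad A_K=\left(\frac{2LK}{(1-\tau_*^2)\,\Gamma}\right)^{1/L}.$$

**Theorem 5 (smallest-layer rule).** *Suppose that $r_l(0)\ge r_*(0)>0$ for all $l$ and that $\prod_lr_l(0)<1$. Then only layer $*$ ever changes sign. At the end of task $K$, as $K\to\infty$,*

$$r_*\to0,\qquad r_l^2\sim(\tau_*-\tau_l)A_K\quad(l\ne*),\qquad \int e^2\,dt\sim(2-\tau_*)A_K .$$

*Gradient flow from the same weights has $\int e^2\,dt\ge cK$.*

All layers carry the same total utility, so usefulness does not select the protected ones. The gate assigns adaptation to the layer with the fewest weights. With widths $2,300,150,1$, this is the readout. With widths $2,3,10,1$, it is the first layer, and the features are overwritten in every late task.

## 5 Conclusion

A gate needs neither to close nor to keep a trace in order to provide lasting protection. In the settings above, signed utility gating stores past utility in the scale of the features. This one effect limits the rewriting of the representation and accelerates the readout.

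The analysis suggests three tests on real benchmarks. Layer imbalance should grow across label permutations. Taking absolute values of the utilities should weaken consolidation. Changing the ratio of fan-in to fan-out should change which layer adapts. Appendix G states the limitations.

## Appendix A: Proof of Theorem 1

Let $q$ be the presented prototype, $H=\langle w,q\rangle$ and $h=\sigma(H)$. Let $\delta$ be the negative backpropagated derivative of the loss with respect to $H$. Incoming weight $i$ has $X_i=\rho_i\delta q_i$, and $u=\delta H=\delta h$ for any choice of slope at the kink. Sums over $i$ below run over the incoming weights on the support of $q$.

Because the supports are disjoint, the responses to other prototypes do not change. Moreover,

$$\partial h^2=\partial H^2=2u\sum_iq_i^2\rho_i=u-2\chi,\qquad \chi:=u\sum_iq_i^2\psi(U_i).\tag{3}$$

By (1), $\partial\|w\|^2=u-2D_{\rm in}$ and $\partial\|v\|^2=u-2D_{\rm out}$. Hence $\partial\|w_\perp\|^2=2\chi-2D_{\rm in}$, and

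$$\tfrac12\partial Q=\gamma D_{\rm in}+D_{\rm out}-(1+\gamma)\chi.\tag{4}$$

**Case (A).** We may assume $\eta>0$. For $|z|\le\eta$, concavity of $\tanh$ on $[0,\frac12]$ gives

$$\frac{|z|}{4\kappa\eta}\le|\psi(z)|\le\frac{|z|}{4\eta}.$$

Thus $z^2\le4\kappa\eta D(z)$ and $\psi(z)^2\le D(z)/(4\eta)$. Since $u$ is the sum of $n$ outgoing utilities, Cauchy–Schwarz yields

$$u^2\le4\kappa n\eta D_{\rm out},\qquad \Big(\sum_iq_i^2\psi(U_i)\Big)^2\le\frac{D_{\rm in}}{4m\eta}.\tag{5}$$

Therefore

$$|\chi|\le\sqrt{\gamma D_{\rm in}D_{\rm out}}\le\tfrac12(\gamma D_{\rm in}+D_{\rm out}).$$

Substitution in (4) proves both bounds. If $L=2$, some unit owns a weight with $|U_i|=\eta$. Since $D(\eta)>\eta/5$, this unit has $\partial Q\ge\gamma(1-\gamma)U^{\rm top}/5$.

**Case (B).** Here $q_i^2=1/m$ and $D_{\rm out}=u\psi(u)$. Also $(1+\gamma)/m=\gamma$ and $\gamma\sum_i(u-U_i)=u$. Equation (4) becomes

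$$\tfrac12\partial Q=\gamma\sum_i(u-U_i)\big(\psi(u)-\psi(U_i)\big).$$

Every term is nonnegative because $\psi$ is increasing.

Now let $L=2$ and $U^{\rm top}=\eta>0$, and consider a unit owning a weight of utility $\eta$. If $u\le2\eta/3$, then $U_i=\eta$ for some incoming weight. Otherwise $2\eta/3<u\le\eta$, and some incoming weight has $U_i\le u/m\le u/2$. Either way, the interval between $u$ and that $U_i$ contains a subinterval of $[0,\eta]$ of length $\eta/3$. Since $\psi'\ge1/(6\eta)$ on $[0,\eta]$, the corresponding term is at least $\eta/54$. ∎

## Appendix B: Proof of Theorem 2

Let $M=\|\theta\|^2$, $\mathcal D=\sum_iD(U_i)$ and $R_t=\alpha^2\sum_{s<t}\|X_s\|^2$. Take $\varepsilon_*\le1$. With one hidden layer,

$$\|X\|^2\le\|g\|^2\le M\|e\|^2,\qquad U^{\rm top}\le M\|e\|,\qquad \mathcal D\ge U^{\rm top}/5.$$

We have $\langle f,e\rangle\le CU^{\rm top}$ because $\langle f,e\rangle$ is the sum of the readout utilities. Convexity also gives $\langle f,e\rangle\le\ell(0)-\ell(f)\le\ell_0$. By (2),

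$$M_{s+1}=M_s+2\alpha\big(\langle f_s,e_s\rangle-\mathcal D_s\big)+\alpha^2\|X_s\|^2.\tag{6}$$

**Upper bound on the scale.** Equation (6) implies

$$M_{s+1}\le(1+\alpha^2\|e_s\|^2)M_s+C\alpha U_s^{\rm top}.$$

Iterating and using $\varepsilon_t\le1$ gives

$$S_t\le M_t\le C(1+E_t),\qquad R_t\le C\varepsilon_t(1+E_t).\tag{7}$$

**Lower bound on the scale.** The first term of $Q_j$ is convex and continuously differentiable, and $\gamma\le1$. Hence

$$Q_j(\theta+\alpha X)\ge Q_j(\theta)+\alpha\,\partial Q_j-\alpha^2\|X^{(j)}\|^2,\tag{8}$$

where $X^{(j)}$ is the part of $X$ belonging to unit $j$. Summing and applying Theorem 1,

$$S_t\ge\sum_jQ_j(\theta_t)\ge\sum_jQ_j(\theta_0)+c_\gamma E_t-R_t .$$

For small enough $\varepsilon_*$, (7) gives $S_t\ge c_\gamma E_t/2-C$. Since $S_t\ge0$, we conclude that $1+S_t\asymp1+E_t$.

**Accumulated utility.** Summing (6) gives

$$0\le M_0+2\ell_0\alpha t-\tfrac25E_t+R_t.$$

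Absorbing $R_t$ by (7) yields $E_t\le C(1+\alpha t)$.

**Turnover.** Let $\Delta$ denote a one-step change. The derivative of $\sigma^2$ is $2$-Lipschitz, so (3) implies

$$\sum_{j,p}(\Delta h_{jp}^2)^+\le C\alpha U^{\rm top}+\alpha^2M\|e\|^2 .$$

We also have

$$\sum_{j,p}|\Delta h_{jp}^2|=2\sum_{j,p}(\Delta h_{jp}^2)^+-\Delta S,\qquad \sum_{s<t}\frac{\Delta S_s}{1+S_s}\ge\log\frac{1+S_t}{1+S_0}\ge-C.\tag{9}$$

Using $M_s\le C(1+E_s)\le C(1+S_s)$, we obtain

$$\mathcal F_t\le C+C\sum_{s<t}z_s,\qquad z_s=\frac{E_{s+1}-E_s}{1+E_s}.$$

Since $\alpha\|e_s\|\le1$, we have $z_s\le M_s/(1+E_s)\le C$. Thus $z_s\le C\log(1+z_s)$, and these logarithms telescope to $\log(1+E_t)$.

**Perturbed inputs.** In case (A), let the input be $x=q+\zeta$. Equations (1), (2) and (5) are unaffected, and the bounds on $\|g\|$ and $U^{\rm top}$ lose a factor of at most two. For one unit, the vector $(\partial\langle w,q_p\rangle)_p$ gains a term of norm at most $|\delta|\|\zeta\|$. Both $\delta H$ and $\delta h$ lie within $|\delta|\|w\|\|\zeta\|$ of

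$$u=\delta\langle w,x\rangle=\delta\,\sigma(\langle w,x\rangle).$$

Since $|\delta|\le\|v\|\|e\|$, the errors in (3) and (4), summed over units and prototypes, are at most $CM\|e\|\|\zeta\|$. Each step therefore adds $C\alpha M\|e\|\|\zeta\|$ to the remainder $\alpha^2M\|e\|^2$. The same argument applies with the enlarged $\varepsilon_t$. ∎

## Appendix C: Proof of Theorem 3

The inequalities for $\partial Q_j$, $\partial M$ and $\partial h_{jp}^2$ hold for each sample, so they can be averaged.

For $L=2$, put $E(t)=\int_0^t\mathbb E_sU^{\rm top}\,ds$. The first three steps of Appendix B, now with no remainder, give $1+S\asymp1+E$ and $E\le C(1+t)$. The last step gives

$$\mathcal F\le C+C\int\frac{\dot E}{1+E}\le C\log(2+t).$$

For general $L$ in case (A), we have $\mathcal D\ge\eta/5$. By (2), $\dot M\le L\ell_0-\frac25\mathbb E_t\eta$, so

$$\int_0^t\mathbb E_s\eta\,ds\le C(1+t).$$

Let $J(t)=\int_0^t\mathbb E_s\sum_jD_{{\rm out},j}\,ds$, summed over first-layer units. Theorem 1 gives $S\ge(1-\gamma)J-C$, and hence $1+S\ge c(1+J)$. By (3), (5) and Cauchy–Schwarz,

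$$\sum_{j,p}\Big|\frac{d}{dt}h_{jp}^2\Big|\le2\,\mathbb E_t\sum_j|u_j|\le C\sqrt{\dot J\;\mathbb E_t\eta}.$$

Applying Cauchy–Schwarz in time,

$$\mathcal F(t)\le C\left(\int_0^t\mathbb E_s\eta\,ds\right)^{1/2}\left(\int_0^t\frac{\dot J}{(1+J)^2}\,ds\right)^{1/2}\le C\sqrt{1+t}.\qquad∎$$

## Appendix D: Proof of Proposition 1

Take $w=hq$ and $v=a\mathbf 1/\sqrt n$, initially with $h=a=1$. Use the loss $\log(1+\exp(-y\phi))$, where $\phi=\langle f,\mathbf 1\rangle/\sqrt n=ah$. Present $y=1$ until $\phi\ge2$, then $y=-1$ until $\phi\le1$, and repeat.

Put $\xi=y/(1+\exp(y\phi))$. The incoming utilities on the support of $q$ equal $\xi\phi/m$, and the outgoing utilities equal $\xi\phi/n$. The form of $w$ and $v$ is therefore preserved, with

$$h\leftarrow h+\alpha b\,\xi a,\qquad a\leftarrow a+\alpha b'\xi h,\qquad b,b'\in[0.26,1].$$

For the first two learners, $b$ and $b'$ are constant. For the third, $b=b'$. Thus $\lambda=b/b'$ is constant in all three cases. Expanding the squares shows that each step multiplies $h^2-\lambda a^2$ by $1-\alpha^2\xi^2bb'$, so this difference stays bounded.

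While $\phi\in[\frac12,\frac52]$, it follows that $h,a\asymp1$ and $|\xi|\asymp1$. Each step then moves $\phi$ by order $\alpha$ in the direction of $y$. For small $\alpha$, induction keeps $\phi$ in this interval and $h,a$ positive. Every step consequently has $|\Delta h^2|\ge c\alpha$ and $S\le C$. ∎

## Appendix E: Proof of Theorem 4

One step has $\Delta v_j=\alpha\rho_jh_je$, where $\rho_j$ is the readout gate. Since $\sigma$ is monotone and $1$-Lipschitz, it also has $\Delta h_j=\alpha b_jv_je$ with $b_j\in[0,1]$, where $b_j=0$ for an inactive unit. If $\alpha|e|\le1$, expanding $f=\sum_jv_jh_j$ and bounding the cross term gives

$$\Delta f=\alpha Ge,\qquad \tfrac12\sum_j(\rho_jh_j^2+b_jv_j^2)\le G\le\tfrac32\sum_j(\rho_jh_j^2+b_jv_j^2).\tag{10}$$

Fix a small $\omega\le\varepsilon_*$ and let $\alpha\le\omega$. Call a time *good* if $\varepsilon_s\le\omega$ and $\alpha M_s\le\omega$ up to that time. Until the last step of the UPGD argument, we consider only updates made at good times, and constants do not depend on $\omega$.

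For the unit with $Q_j(\theta_0)>0$, equations (7) and (8) and Theorem 2 give

$$S_t\ge Q_j(\theta_0)-C\omega(1+S_t).$$

Hence $S\ge c$, and $G\asymp S\asymp M\asymp1+E$. Since $\alpha G\le3\omega/2<1$, the output moves toward the target without overshooting. By induction $|f|\le\max(1,|f_0|)$, which also ensures $\alpha|e|\le1$. Summing (10) within a task gives

$$\alpha\sum_{\text{task}}S|e|\le C.\tag{11}$$

**Upper bound on the scale.** By (6), $\Delta M\le C\alpha|e|$, so $\Delta(M^2)\le C\alpha S|e|$. Equation (11) now gives $M\le C\sqrt k$ throughout task $k$.

**Lower bounds.** At least one of any two consecutive tasks starts with $|e|\ge1$. Indeed, a task that starts with $|e|<1$ ends with $yf>0$.

During a task that starts with $|e|\ge1$, the output travels at least $c_0=1-\exp(-cT)$. Its path contains an interval of length $c_0/9$ at distance at least $c_0/9$ from both $0$ and $y$. Each step has length at most $C\min(\omega,\alpha\sqrt k)$. For small $\omega$, at least $c/(\alpha\sqrt k)$ steps therefore start in this interval. After $k\ge2$ tasks,

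$$\alpha\sum e^2\ge c\sqrt k,\qquad \alpha\sum|fe|\ge c\sqrt k.$$

Summing (6) gives $-2\alpha\sum fe\le M_0+R_t$. Together with $(fe)^+\le CU^{\rm top}$ and (7), this implies $\alpha\sum|fe|\le C(1+E_t)$. Thus $S\ge c\sqrt k$ throughout task $k$.

**Loss and turnover.** By (11) and the boundedness of $e$, task $k$ contributes at most $C/\sqrt k$ to $\alpha\sum e^2$. Summation gives the upper bound on the loss. The upper bound on turnover follows from Theorem 2, and the lower bound from (9).

**Closing the induction.** Up to and including the first time that is not good, we have shown that $\varepsilon_t\le C\alpha\sqrt K$ and $\alpha M_t\le C\alpha\sqrt K$. If $K\le c/\alpha^2$ with $c$ sufficiently small, both are at most $\omega$, and also $\alpha\le\omega$. Hence all times in the first $K$ tasks are good.

**SGD.** An inactive ReLU unit never changes. Restrict the vectors $h$ and $v$ to the units active at time $t$, or keep all units for the identity activation. These units were active at all earlier times, and so followed

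$$h\leftarrow h+\alpha ev,\qquad v\leftarrow v+\alpha eh.$$

Each step multiplies $B=hh^\top-vv^\top$ by $1-\alpha^2e^2$. As long as $|f|\le\max(1,|f_0|)$ and $\alpha$ is small, $B$ is therefore bounded. The identities

$$f^2=S^2-h^\top Bh,\qquad \|v\|^2=S-\operatorname{tr}B$$

then bound $S$ and $\|v\|$. Equation (10), with $\rho_j=1$, gives $0\le G\le C$. There is no overshoot, so the bound on $f$ persists. A task that starts with $|e|\ge1$ keeps $|e|\ge\frac12$ for at least $c/\alpha$ steps, and at least $\lfloor K/2\rfloor$ tasks start this way. ∎

## Appendix F: Proof of Theorem 5

Here $f=\prod_lr_l$, and every weight in layer $l$ has utility $fe/n_l$. Thus

$$\rho_l=\tfrac12\big(1-\tau_l\operatorname{sign}(fe)\big),\qquad \dot r_l=\rho_l\,e\prod_{i\ne l}r_i,\qquad \frac{d}{dt}r_l^2=fe-\tau_l|fe|.$$

With $A(t)=\int_0^t|fe|\,ds$, we obtain

$$r_l^2-r_*^2=r_l(0)^2-r_*(0)^2+(\tau_*-\tau_l)A.\tag{12}$$

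Since $A(t)>0$ for $t>0$, no layer other than $*$ reaches zero. Moreover,

$$\dot f=Ge,\qquad G=\sum_l\rho_l\prod_{i\ne l}r_i^2.$$

It follows that $|f|\le1$ and $r_*^{2L}\le f^2\le1$. After the first task, (12) also gives $G\ge c$.

We claim that $A\to\infty$. Otherwise (12) bounds $G$ from above. As in Appendix E, the output travels a fixed positive distance in at least one of every two tasks. Since $dA=|f|\,|df|/G$, each such task increases $A$ by a fixed amount, a contradiction.

Consequently $r_l^2\sim(\tau_*-\tau_l)A$ for $l\ne*$, $r_*\to0$, and

$$G=(1+o(1))\,\rho_*\Gamma A^{L-1}.$$

In a late task, $yf$ therefore rises from $-1+o(1)$ to $1-o(1)$. The gate $\rho_*$ equals $(1+\tau_*)/2$ before the zero crossing and $(1-\tau_*)/2$ after it. Over that task,

$$\int\frac{|f|\,|df|}{\rho_*}\to\frac1{1+\tau_*}+\frac1{1-\tau_*}=\frac{2}{1-\tau_*^2},$$

$$\int\frac{|e|\,|df|}{\rho_*}\to\frac3{1+\tau_*}+\frac1{1-\tau_*}=\frac{2(2-\tau_*)}{1-\tau_*^2}.$$

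The first limit is the limiting increment of $\Gamma A^L/L$ per task, which gives $A\sim A_K$. Within a task, $A$ changes by a factor $1+o(1)$. Since $e^2dt=|e|\,|df|/G$, the ratio of the increments of $\int e^2dt$ and $A$ tends to $2-\tau_*$. Summing proves the loss formula.

Under gradient flow, the differences $r_l^2-r_*^2$ are constant and $|f|\le1$, so $G$ is bounded. Each task that starts with $|e|\ge1$ then contributes a fixed positive loss. ∎

## Appendix G: Limitations and Future Works

These are results about a model, and we ran no experiments. They show that the ratchet suffices for consolidation, but not that it is the dominant effect on image benchmarks. The constants are worst-case and depend on the width.

We do not treat utility traces, injected weight noise, or the signed maximum with fan-out above one. Strongly overlapping inputs, including input permutations, are covered only by identity (2). We also do not know whether the $\sqrt t$ bound for deep networks is sharp, or what happens beyond the finite-step horizon, where the remainder in (8) competes with the ratchet.

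The comparison in Theorem 4 is at a common small step size. SGD could also adapt quickly if given a suitably large readout step size, whereas the gate reaches that regime without tuning.

Finally, the mechanism is specific to weight-wise gating. In feature-wise UPGD, a last-hidden-layer unit gates all its incoming weights by its total utility $u$ and leaves its outgoing weights ungated. For instantaneous first-order utility and $\eta>0$, the computation behind (1) gives, on any data,

$$\partial\big(\|w\|^2-\tfrac12\|v\|^2\big)=-2D(u)\le0 .$$

The two variants therefore turn the ratchet in opposite directions, which makes their comparison a further test of the mechanism.
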